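# The Price of Unknown Smoothness for Decisions that Depend Linearly on a Black-Box Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the choice of a decision whose payoff is a known constant plus the integral of an unknown function $f$ against a known measure, given $n$ evaluations of $f$. Dirac measures give global maximization. Stochastic programs, shortest paths and optimal transport are other cases. The metric on the domain is known, but the concave modulus of continuity $\omega$ of $f$ is not. Our benchmark is the smallest number $N$ of values of $f$ that prove some decision $\varepsilon$-optimal under the modulus $L\omega$, for a margin $L>1$.

Let $H$ be such that $2^{-H}$ and $L\omega(2^{-H})$ are at most $\varepsilon$. Given $H$, one deterministic algorithm reaches accuracy $\varepsilon$ with $O(H^2N)$ evaluations and $L=O(\sqrt H)$, on every such problem. An absolute constant $L$ suffices when $\omega$ is a power. We prove that the factor $H^2$ is optimal up to $\log^2H$, and that $\sqrt H$ is the exact threshold: if $L=o(\sqrt H)$, no algorithm is always within a factor polynomial in $H$ of $N$.

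These bounds count evaluations, not computation. We also give two variants with weaker guarantees. One needs only a solver for the problem with a known function. The other handles Gaussian noise when $f$ is bounded and the decision set is finite.

## 1 Introduction

An unknown real function $f$ on a metric space $\mathcal X$ may be evaluated at $n$ points, chosen one after another. A decision $a(n)$ must then be selected from a known set $\mathcal A$. Each decision $a$ comes with a known number $v_a$ and a known measure $\mu_a$. Writing $\mu(g)=\int g\,d\mu$, the payoff and the loss are

$$J_f(a)=v_a+\mu_a(f),\qquad r_n=\sup_{a\in\mathcal A}J_f(a)-J_f(a(n)).\tag{1}$$

With Dirac measures and $v_a=0$, this is the maximization of $f$. The measure $\mu_a$ may also be the law of an outcome under action $a$, the arc length along a path, a transport plan, or the occupation measure of a policy under known dynamics.

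For maximization, the smoothness of $f$ need not be known. DIRECT [JPS93] considers all Lipschitz constants at once. Munos [Mun11] proved that his SOO algorithm nearly matches DOO, which is told how fast $f$ can vary at every scale. His result was extended to noisy evaluations [VCM13, GVM15] and sharpened by SequOOL [BGV19]. These methods compare cells of equal size and recommend the point that performed best. They rely on the fact that evaluating a point measures its payoff. In (1), a payoff is in general never observed, and the uncertainty about one decision involves all scales, with unknown weights.

A second line of work measures the difficulty of a given $f$ by the cost of certifying an answer. With a known Lipschitz bound, this cost is understood for univariate integration [BDK08] and for maximization [BCG21, Zha26]. Adaptation to smoothness is listed as an open direction in [BCG21].

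We determine how close one can come to this cost in problem (1) without knowing the smoothness. Under the assumptions of Section 2, and with $H$, $L$, $N$ as in the abstract, the results are the following.

1. The Simultaneous Elimination (SE) algorithm needs $O(H^2N)$ evaluations, with margin $L=O(\sqrt H)$ in general and $L=O(1)$ for Hölder moduli (Theorem 1). For Hölder functions one can take $H=O(\log(1/\varepsilon))$.
2. Both prices are necessary, already on $[0,1]$: the factor $H^2$ up to $\log^2H$, and the margin $\sqrt H$ up to a constant. If an opponent chooses the measure, no margin polynomial in $H$ allows an overhead polynomial in $H$ (Theorem 2).
3. With margin $O(H)$, there is an optimistic algorithm that makes one solver call per evaluation and competes with certificates for the optimal value (Theorem 3). With Gaussian noise, $|f|\le1$ and finite $\mathcal A$, another algorithm competes with every procedure that is reliable under the modulus $L\omega$, up to a factor of order $H^4\log(H|\mathcal A|)$ (Theorem 4).

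## 2 Assumptions about the decisions and the function

The space $(\mathcal X,\rho)$ is a known compact metric space of diameter at most $1$. No partition and no bound on the dimension are needed. We write $J^*=\sup_aJ_f(a)$, $\Delta(a)=J^*-J_f(a)$ and $\mathcal A_\eta=\{a:\Delta(a)\le\eta\}$.

**Assumption 1** (Decisions). *Each $\mu_a$ is a nonnegative Borel measure of mass at most $1$. An optimal decision $a^*$ exists, and $\Delta(a)\le1$ for all $a$.*

A *modulus* is a nondecreasing concave function $\omega:(0,\infty)\to[0,\infty)$. Constants are allowed. Every modulus satisfies

$$\omega(s)\le\omega(t)\max(1,s/t)\qquad\text{for all }s,t>0.\tag{2}$$

Let $\mathcal F_\omega$ be the set of continuous $g$ such that $|g(x)-g(y)|\le\omega(\rho(x,y))$ for all $x\ne y$.

**Assumption 2** (Smoothness). *The function $f$ belongs to $\mathcal F_\omega$ for some modulus $\omega$.*

Thus $\omega\circ\rho$ takes the place of the semi-metric of [Mun11], and the numbers $\omega(2^{-h})$ take the place of the unknown cell diameters.

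**Definition 1** (Certificate). *A nonempty finite set $P\subset\mathcal X$ is an $(\omega,\varepsilon)$-certificate if one decision is $\varepsilon$-optimal for every $g\in\mathcal F_\omega$ that agrees with $f$ on $P$. The smallest size of such a set is $N(\omega,\varepsilon)$.*

Consider a deterministic algorithm that is told $f\in\mathcal F_{L\omega}$ and stops only when it can guarantee accuracy $\varepsilon$. It makes at least $N(L\omega,\varepsilon)$ evaluations on $f$, even if it was designed for this very $f$. We call $L$ the *margin* and $n/N(L\omega,\varepsilon)$ the *overhead*.

Some margin is needed even when $\omega$ is known. Take a finite $\mathcal X$, Dirac decisions, $\omega\equiv1$, and the indicator function of a hidden point. Two values form a certificate, but finding the point takes order $|\mathcal X|$ evaluations. Related obstructions appear in [EHK16, MS23, BCG21].

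## 3 When the modulus $\omega$ is known

This section sets up the baseline. It combines the radius of information [TWW88] with elimination driven by optimal design, as in linear bandits [SLM14, FJJR19].

### 3.1 Certificates and elimination

For a signed measure $\sigma$, a nonempty finite $P$ and $\mathcal B\subset\mathcal A$, define the uncertainties

$$W_P^\omega(\sigma)=\sup\{\sigma(g):g\in\mathcal F_\omega,\ g=0\text{ on }P\},\qquad W_P^\omega(\mathcal B)=\sup_{a,b\in\mathcal B}W_P^\omega(\mu_a-\mu_b).$$

They are finite, positively homogeneous and nondecreasing in $\omega$, and nonincreasing in $P$.

**Lemma 1.** *Let $L>1$. If $P$ is an $(L\omega,\varepsilon)$-certificate, then $W_P^\omega(\mathcal A_\eta)\le4\eta/(L-1)$ for all $\eta\ge\varepsilon$. Conversely, $P$ is such a certificate if $(L+1)W_P^\omega(\mu_b-\mu_{a^*})\le\Delta(b)+\varepsilon$ for all $b$.*

*Proof.* Let $a_0$ be the certified decision, and let $g\in\mathcal F_{(L-1)\omega}$ vanish on $P$. Then $a_0$ is $\varepsilon$-optimal for both $f+g$ and $f-g$. Hence, for $b\in\mathcal A_\eta$,
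$$|(\mu_b-\mu_{a_0})(g)|\le\varepsilon+J_f(a_0)-J_f(b)\le2\eta.$$
The triangle inequality gives the first claim.

If $g\in\mathcal F_{L\omega}$ agrees with $f$ on $P$, then $g-f\in\mathcal F_{(L+1)\omega}$ vanishes on $P$. The second hypothesis therefore gives $J_g(b)-J_g(a^*)\le\varepsilon$. $\square$

**Lemma 2.** *Let $a^*\in\mathcal B$, and let $\hat J:\mathcal B\to\mathbb R$ be such that $\hat J-J_f$ has oscillation at most $\eta/4$ on $\mathcal B$. Then the set*
$$\{a\in\mathcal B:\hat J(a)\ge\textstyle\sup_{\mathcal B}\hat J-\eta/4\}\tag{3}$$
*contains $a^*$ and is contained in $\mathcal A_{\eta/2}$.*

*Proof.* Every $b\in\mathcal B$ has $\hat J(b)-\hat J(a^*)\le\eta/4$. Every $a$ in (3) has $\Delta(a)\le\hat J(a^*)-\hat J(a)+\eta/4\le\eta/2$. $\square$

When $\omega$ is known, start from $\mathcal B=\mathcal A$ and proceed through $\eta=1,\frac12,\frac14,\dots$ In each phase, evaluate $f$ on a smallest $P$ with $W_P^\omega(\mathcal B)\le\eta/8$. Take any $\hat f\in\mathcal F_\omega$ with the observed values, and apply (3) with $\hat J=J_{\hat f}$. Since $f-\hat f\in\mathcal F_{2\omega}$, the two lemmas give accuracy $\varepsilon$ within $\lceil\log_2(1/\varepsilon)\rceil\,N(33\omega,\varepsilon)$ evaluations.

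### 3.2 Examples

Let $\mathcal X=[0,1]^D$ with the sup norm, let $\omega(t)=ct^\alpha$ with $0<\alpha\le1$, and fix $L$. A uniform grid gives a certificate of size $O(\varepsilon^{-D/\alpha})$. Many problems have much smaller ones.

**Example 1.** Suppose that $\Delta(a)\ge c_0\int\rho(x,\Gamma)^2\,d\mu_a(x)$ with $c_0>0$, where the $s$-neighbourhood of the set $\Gamma$ has volume $O(s^{D-D_0})$. The case $D_0=1$ describes paths that pay quadratically for leaving an optimal curve. The case $D_0=D/2$ describes transport plans that pay for leaving the graph of a map.

Choose $P$ with $\rho(x,P)^\alpha\le\zeta(\rho(x,\Gamma)^2+\varepsilon)$ for all $x$. For a small constant $\zeta$, Lemma 1 shows that $P$ is a certificate. The shell at distance about $2^i\sqrt\varepsilon$ from $\Gamma$ needs $O((2^i\sqrt\varepsilon)^{D-D_0}(4^i\varepsilon)^{-D/\alpha})$ points. Summing over $i\ge0$ gives $N(L\omega,\varepsilon)=O(\varepsilon^{-d})$ with $d=D/\alpha-(D-D_0)/2$.

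**Example 2.** Let $0\le f\le\frac12$ and let $\nu$ be the uniform law. The decisions are the laws $\mu$ with $\mathrm{KL}(\mu\|\nu)\le\frac12$, and the payoff is $\mu(f)-\mathrm{KL}(\mu\|\nu)$. Then $\Delta(\mu)=\mathrm{KL}(\mu\|\pi)$, where $\pi\propto e^f\nu$. For a grid $P$ of mesh $s$, Pinsker's inequality gives $W_P^\omega(\mu-\pi)\le\omega(s)\sqrt{2\Delta(\mu)}$. Lemma 1 yields $N(L\omega,\varepsilon)=O(\varepsilon^{-d})$ with $d=D/(2\alpha)$.

## 4 When the modulus $\omega$ is unknown

### 4.1 The SE algorithm

In each phase, SE considers all moduli under which $m$ evaluations would suffice to complete the phase. These moduli are not totally ordered, and exponentially many of them may call for disjoint sets of points. SE selects a few representatives and evaluates only their points.

Given an integer $H\ge1$, let $\varphi_1,\dots,\varphi_k$, with $k=2H+2$, be the moduli
$$\min(2^ht,1)\ \ (0\le h\le H),\qquad t^{i/H}\ \ (1\le i\le H),\qquad 1.$$
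For $\delta\in[0,\infty)^k$, write $\omega_\delta=\sum_i\delta_i\varphi_i$. Below, $\kappa\ge1$ is the absolute constant of Lemma 4.

> **Parameters:** the budget $n$ and integers $1\le q\le H$ (by default $q=1$).
>
> **Initialization:** $\mathcal B=\mathcal A$, $S=\binom{k+q-1}{q}$, $m=\lfloor n/(3HS)\rfloor$. If $m=0$, skip the loop.
>
> **For** $j=0,\dots,H-1$, with $\eta=2^{-j}$:
>
> 1. Let $\mathcal D$ be the set of $\delta\in[0,2^H]^k$ for which some nonempty $P_\delta$ with $|P_\delta|\le m$ satisfies $W_{P_\delta}^{\omega_\delta}(\mathcal B)\le\eta$.
> 2. Take $\mathcal D'\subset\mathcal D$ as in Lemma 5. Evaluate $f$ on $P=\bigcup_{\delta\in\mathcal D'}P_\delta$.
> 3. Find a modulus $\omega'$ with $W_P^{\omega'}(\mathcal B)\le\eta/(8\kappa)$ and a function $\hat f\in\mathcal F_{\omega'}$ equal to $f$ on $P$. If there is no such pair, leave the loop.
> 4. Replace $\mathcal B$ by the set (3), with $\hat J=J_{\hat f}$.
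>
> **Return** any element of $\mathcal B$.

Figure 1: The Simultaneous Elimination (SE) algorithm.

Since $|\mathcal D'|\le3S$, the budget is respected. The set $\mathcal B$ only shrinks and is never empty.

### 4.2 Analysis of SE

We first show that the uncertainty is linear in the modulus, up to an absolute constant.

**Lemma 3.** *Let $g$ be continuous, with $|g(x)-g(y)|\le c\max(1,\rho(x,y)/t)$ for all $x,y$. Then there is a $(2c/t)$-Lipschitz function $\tilde g$ with $|\tilde g|\le|g|$ and $|g-\tilde g|\le c$.*

*Proof.* The positive and negative parts $g_\pm$ satisfy the same hypothesis. For $u=g_\pm$, set $\tilde u(x)=\inf_y[u(y)+c\rho(x,y)/t]$. This function is $(c/t)$-Lipschitz and satisfies $\max(0,u-c)\le\tilde u\le u$. Take $\tilde g=\tilde g_+-\tilde g_-$. $\square$

We use the $K$-divisibility theorem of Brudnyi and Krugljak [BK91]. For a compatible couple of Banach spaces $(E_0,E_1)$, let
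$$K(t,g)=\inf\{\|u_0\|_{E_0}+t\|u_1\|_{E_1}:g=u_0+u_1\}.$$
The theorem provides an absolute constant $\gamma\ge1$ with the following property. If $K(t,g)\le\sum_{i=1}^l\psi_i(t)$ for all $t>0$, with each $\psi_i$ nonnegative and concave, then $g=\sum_ig_i$ with $K(t,g_i)\le\gamma\psi_i(t)$ for all $t$ and $i$.

**Lemma 4.** *With $\kappa=6\gamma$, all moduli $\omega_1,\dots,\omega_l$ satisfy*
$$\sum_iW_P^{\omega_i}(\sigma)\le W_P^{\omega_1+\dots+\omega_l}(\sigma)\le\kappa\sum_iW_P^{\omega_i}(\sigma).$$

*Proof.* The first inequality follows by adding admissible functions.

For the second, let $E_0$ be the continuous functions vanishing on $P$, with the sup norm. Let $E_1$ be the Lipschitz functions vanishing on $P$, normed by the Lipschitz constant. Let $g\in\mathcal F_{\omega_1+\dots+\omega_l}$ vanish on $P$. By (2), Lemma 3 applies with $c=\sum_i\omega_i(t)$, and $\tilde g$ vanishes on $P$. Hence $K(t,g)\le3\sum_i\omega_i(t)$.

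Therefore $g=\sum_ig_i$ with $g_i\in E_0$ and $K(t,g_i)\le3\gamma\omega_i(t)$. Since $|g_i(x)-g_i(y)|\le2K(\rho(x,y),g_i)$, we have $g_i\in\mathcal F_{\kappa\omega_i}$. Apply $\sigma$ and sum. $\square$

The next lemma selects the representatives. It is a version for nonnegative vectors of an argument of Barvinok [Bar14], which combines John's ellipsoid with tensor powers. Axis-parallel ellipsoids serve a similar purpose in [GHIM09].

**Lemma 5.** *Let $\mathcal D\subset[0,\infty)^k$ be bounded and nonempty, and let $S=\binom{k+q-1}{q}$. There is $\mathcal D'\subset\mathcal D$ with $|\mathcal D'|\le3S$ such that, for all $\delta\in\mathcal D$ and $u\in[0,\infty)^k$,*
$$\langle\delta,u\rangle\le\min\{(2S)^{1/(2q)},\,2\|\delta\|_0\}\,\max_{\delta'\in\mathcal D'}\langle\delta',u\rangle,$$
*where $\|\delta\|_0$ is the number of nonzero coordinates of $\delta$.*

*Proof.* For each coordinate, put in $\mathcal D'$ a vector attaining at least half the supremum of that coordinate over $\mathcal D$. These $k$ vectors give the factor $2\|\delta\|_0$.

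Write $\langle\delta,u\rangle^q=\sum_sw_sp_s(\delta)$, where the $p_s$ are the $S$ monomials of degree $q$ and the $w_s\ge0$ depend only on $u$. Discard the monomials that vanish on all of $\mathcal D$. Let $z^*$ maximize $\sum_s\log z_s$ over the closed convex hull of the vectors $(p_s(\delta)^2)_s$, $\delta\in\mathcal D$. Its coordinates are positive, and first-order optimality gives
$$\sum_sp_s(\delta)^2/z^*_s\le S\qquad\text{for all }\delta\in\mathcal D.$$

By Carathéodory's theorem, there are $\delta^1,\dots,\delta^{S+1}\in\mathcal D$ and convex weights $\pi_i$ with $\sum_i\pi_ip_s(\delta^i)^2\ge z_s^*/2$ for every $s$. Add these vectors to $\mathcal D'$, so that $|\mathcal D'|\le k+S+1\le3S$. By the Cauchy–Schwarz inequality and nonnegativity,
$$\langle\delta,u\rangle^{2q}\le S\sum_sz_s^*w_s^2\le2S\sum_i\pi_i\sum_s\big(w_sp_s(\delta^i)\big)^2\le2S\sum_i\pi_i\langle\delta^i,u\rangle^{2q}.\qquad\square$$

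The parameter $H$ acts like the maximal depth of SOO. It limits the accuracy through the condition

$$2^{-H}\le\varepsilon\le1,\qquad L\,\omega(2^{-H})\le\varepsilon.\tag{4}$$

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let Assumptions 1 and 2 and condition (4) hold. Suppose that either*

- *$L\ge C_0\sqrt{H/q}$, or*
- *$L\ge C_0$ and $\omega(t)=ct^\alpha$ for some $c>0$ and $0<\alpha\le1$.*

*Then SE has loss $r_n\le\varepsilon$ whenever*
$$n\ge H\,(33H/q)^q\,N(L\omega,\varepsilon).$$
*In particular, $33H^2N(L\omega,\varepsilon)$ evaluations suffice when $q=1$.*

*Proof.* Since $S\le(4eH/q)^q$, we have $m\ge N(L\omega,\varepsilon)$. Set $R=(2S)^{1/(2q)}\le5\sqrt{H/q}$ in the first case and $R=4$ in the second. Let $\Lambda=8\kappa^2R$. With $C_0=401\kappa^3$, we have $L-1\ge10\kappa\Lambda$.

*Approximating $\omega$.* Let $\tau=\omega(2^{-H})$. There is a nonnegative combination $\tilde\omega$ of the $\varphi_i$, with coefficients summing to $\omega(1)$, such that
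$$\tilde\omega\le\omega\le2\tilde\omega+\tau\quad\text{on }(0,1].$$
In the first case, interpolate $\omega$ linearly between the nodes $0,2^{-H},2^{1-H},\dots,1$, with value $0$ at $0$. The interpolant is concave and nondecreasing, so it is a nonnegative combination of the functions $\min(2^ht,1)$. The two inequalities follow from concavity and (2). In the second case, take $\tilde\omega(t)=ct^{\lceil\alpha H\rceil/H}$.

Let $\delta$ be the corresponding coefficient vector of $\Lambda(2\tilde\omega+\tau)$. Its coordinates are at most $2\Lambda\omega(1)\le2\Lambda2^H\tau\le2^H$. In the second case, $\|\delta\|_0\le2$.

*One phase.* Suppose that $\eta\ge\varepsilon$ and $a^*\in\mathcal B\subset\mathcal A_\eta$, as holds initially. Let $P^*$ be a smallest $(L\omega,\varepsilon)$-certificate. The constant modulus $\tau$ has uncertainty at most $2\tau\le2\eta/L$. Lemmas 4 and 1 give
$$W_{P^*}^{\omega_\delta}(\mathcal B)\le\kappa\Lambda\big(2W_{P^*}^\omega(\mathcal B)+2\tau\big)\le\frac{10\kappa\Lambda\eta}{L-1}\le\eta.$$
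Thus $\delta\in\mathcal D$.

Fix $\sigma=\mu_a-\mu_b$ with $a,b\in\mathcal B$. Put $u_i=W_P^{\varphi_i}(\sigma)$, where $P$ is the set evaluated in step 2. For $\delta'\in\mathcal D'$, Lemma 4 and $P\supset P_{\delta'}$ give $\langle\delta',u\rangle\le\eta$. Lemma 5 then gives $\langle\delta,u\rangle\le R\eta$. Using Lemma 4 again,
$$W_P^\omega(\sigma)\le\frac{W_P^{\omega_\delta}(\sigma)}{\Lambda}\le\frac{\kappa R\eta}{\Lambda}=\frac{\eta}{8\kappa}.$$

So the pair $(\omega,f)$ is feasible in step 3. Whichever pair $(\omega',\hat f)$ is chosen, $f-\hat f$ lies in $\mathcal F_{\omega+\omega'}$ and vanishes on $P$. Hence
$$|\sigma(f-\hat f)|\le\kappa\big(W_P^\omega(\sigma)+W_P^{\omega'}(\sigma)\big)\le\eta/4.$$
By Lemma 2, the new set $\mathcal B$ contains $a^*$ and lies in $\mathcal A_{\eta/2}$.

After $\lceil\log_2(1/\varepsilon)\rceil\le H$ phases we have $\mathcal B\subset\mathcal A_\varepsilon$. Later phases only remove decisions. $\square$

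**Corollary 1.** *Suppose that Assumptions 1 and 2 hold with $\omega(t)=ct^\alpha$, and that $N(C_0\omega,\varepsilon)=O(\varepsilon^{-d})$ for some $d>0$. Then SE with $q=1$ and $H=\lceil(\log_2n)^2\rceil$ has loss $r_n=O\big((\log^4n/n)^{1/d}\big)$.*

*Proof.* Take $\varepsilon$ to be a large multiple of $(\log^4n/n)^{1/d}$. Condition (4) holds for large $n$, and Theorem 1 applies. $\square$

In both examples of Section 3.2, SE therefore attains the exponent $1/d$ without knowing $c$, $\alpha$ or $\Gamma$.

**Remark 1.** SE does not use $\omega$. Theorem 1 thus holds for the most favourable modulus that $f$ obeys.

**Remark 2.** For $q=1$, the parameter $H$ can be removed. In phase $j$, run steps 1 and 2 for every $H=2^i$, $i\ge1$, for which
$$m=\big\lfloor c_1n\big/\big(2^ii^2(j+1)\log^2(j+2)\big)\big\rfloor$$
is positive, and pool the points before step 3. Stop when no such $i$ remains. For a small absolute $c_1$, the budget is respected. Additional points do not affect the proof. The theorem therefore holds, with a larger $C_0$ and overhead $O(H^2\log^4(2H))$, for every $H$ that meets its hypotheses.

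### 4.3 Lower bounds

Fix $H$ and $L$, and let $\varepsilon=2^{-H/2}$. Call $(N_0,M)$ *hard* if there are a decision problem on $[0,1]$, given by probability measures, and $M$ pairs $(f,\omega)$ with the following two properties.

- Each pair satisfies Assumptions 1 and 2, condition (4), and $N(L\omega,\varepsilon)\le N_0$.
- Every algorithm with $n$ evaluations, even a randomized one that knows the list of pairs, has $\mathbb P(r_n\le\varepsilon)\le(n+1)/M$ on one of them.

**Theorem 2.** *There are absolute constants $c>0$ and $H_0$ such that the following hold for $H\ge H_0$ and $2\le L\le2^{\sqrt H}$.*

*(a) For each integer $1\le m\le2^{H/10}$, $(2m,M)$ is hard for some $M\ge c\,m\,(H/\log L)^2$.*

*(b) If $L\le c\sqrt H$, then $(H,M)$ is hard for some*
$$M\ge\max\big\{e^{cH/L^2},\ H^{c\sqrt H/L}\big\}.$$

*(c) If the payoff of a decision may be the minimum of finitely many integrals, then $(H,M)$ is hard for some $M\ge e^{cH/\log L}$.*

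*Proof.* The three parts share one construction. Let $\bar h=\lfloor H/20\rfloor$. Cut $[0,1]$ into $Z\le2^{H/5}$ equal intervals, and give each interval $z$ a type $h\in\{1,\dots,\bar h\}$. Let $x_z$ be its midpoint, $t_h=4^{-h}/Z$ and $y_z=x_z+t_h$. Define
$$\psi_z(x)=2^{-h}\Big(1-\frac{|x-x_z|}{t_h}\Big)_+,\qquad\chi_h(t)=2^{-h}\min\Big(\frac t{t_h},1\Big),\qquad D_z(g)=2^h\big(g(x_z)-g(y_z)\big).$$
Then $\psi_z\in\mathcal F_{\chi_h}$ and $D_z(\psi_{z'})=\mathbf 1\{z=z'\}$.

Our moduli have the form $\omega=\sum_{h'}b_{h'}\chi_{h'}$ with $0\le b_{h'}\le1$. They satisfy $\omega(2^{-H})\le Z2^{\bar h+1-H}\le2^{1-3H/4}$, which gives (4) for large $H$. For $g\in\mathcal F_{L\omega}$ and $z$ of type $h$,
$$D_z(g)\le L2^h\omega(t_h)=L\sum_{h'}b_{h'}2^{-|h-h'|}.\tag{5}$$

Let $\nu$ be uniform on the points $y_z$, and let $\theta=2^{-\bar h}/Z$. Adding to $\nu$ any combination of the $D_z$ with coefficients in $[0,\theta]$ gives a probability measure. Every payoff below has the form $\nu(g)+\theta\times\text{score}$, so we only specify scores.

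Each instance will have its own optimal decision, ahead of all others by a score between $4^{-\bar h}/2$ and $Z$. All other gaps then lie in $(\varepsilon,1]$. The sets $\{f\ne0\}$ of different instances will be disjoint.

These facts give the bound on the success probability. Fix the random bits of an algorithm and run it on the zero function. It visits at most $n$ of the sets $\{f\neq0\}$. On all other instances it returns one and the same decision. It therefore succeeds on at most $n+1$ instances, and averaging gives $(n+1)/M$.

It remains to define the instances and their certificates. Let $s=\lceil\log_2(2L+1)\rceil$, and let $I$ be the set of multiples of $s$ in $\{1,\dots,\bar h\}$.

*(a)* Use one interval of type $h$ and one decision for each $z=(h,j,i)\in I\times I\times\{1,\dots,m\}$. The score of $z$ is $2^{-j}D_z(g)-4^{-j}/2$. Instance $z$ has $f=2^{-j}\psi_z$ and $\omega=2^{-j}\chi_h$. Decision $z$ then scores $4^{-j}/2$, and all others score less than $0$.

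Reveal $f$ at the $2m$ points $x_{z'},y_{z'}$ for which $z'$ has the same $(h,j)$. This fixes the scores of these $m$ decisions. For $(h',j')\ne(h,j)$ we have $2^{|h-h'|+|j-j'|}\ge2L$, so (5) gives
$$2^{-j'}D_{z'}(g)\le L2^{-j-j'-|h-h'|}\le\tfrac12\max(4^{-j},4^{-j'}).$$
Hence no score exceeds $4^{-j}/2$, and these points form a certificate. Here $M=Z=|I|^2m$.

*(b)* Let $p\ge4L$ and $r$ be integers with $2pr\le\bar h$. Let $\mathcal C\subset\{0,\dots,p-1\}^r$ be a set of words such that
$$\sum_{l=1}^r2^{-|w_l-w'_l|}\le\frac r{2L}\qquad\text{for all distinct }w,w'\in\mathcal C.\tag{6}$$
Give each word $w$ its own group $G_w$ of $r$ intervals, of types $h_l(w)=2p(l-1)+w_l+1$. Then $Z\le rp^r\le2^{H/5}$. Decision $w$ has score $\sum_{z\in G_w}D_z(g)$. Instance $w$ has $f=\sum_{z\in G_w}\psi_z$ and $\omega=\sum_l\chi_{h_l(w)}$. On it, $w$ scores $r$ and all other words score $0$.

Revealing the $2r\le H$ points of $G_w$ fixes the score of $w$. For $l\ne l'$ we have $|h_l(w')-h_{l'}(w)|\ge p|l-l'|$. By (5) and (6), any other word $w'$ scores at most
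$$L\Big(\frac r{2L}+\frac{2r}{2^p-1}\Big)\le r.$$
So $(H,|\mathcal C|)$ is hard. We now give two choices of $\mathcal C$.

First take $p=\lceil24L\rceil$ and $r=\lfloor\bar h/(2p)\rfloor$. For fixed $w$ and uniformly random $w'$, the terms $Y_l$ of (6) are independent, lie in $[0,1]$, and have mean at most $3/p$. Thus $\mathbb Ee^{Y_l}\le e^{6/p}$, and (6) fails with probability at most $e^{6r/p-r/(2L)}\le e^{-r/(4L)}$. Greedy selection gives $|\mathcal C|\ge e^{r/(4L)}\ge e^{cH/L^2}$.

The second choice adapts the polynomial designs of [NW94]. Take a prime $p$ between $\sqrt{\bar h/8}$ and $\sqrt{\bar h/2}$, and let $r=p$. Put $d_0=\lfloor p/(6L)\rfloor$, which is at least $1$ when $c$ is small. Let $\mathcal C$ consist of the value tables of the polynomials over $\mathbb F_p$ of degree at most $d_0$ with zero constant term. The difference of two of them is nonconstant, so it takes each value at most $d_0$ times. The sum in (6) is therefore at most $3d_0\le r/(2L)$. Finally, $|\mathcal C|=p^{d_0}\ge H^{c\sqrt H/L}$.

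*(c)* Give each $A\subset I$ of size $\lfloor|I|/2\rfloor$ a group $G_A$ with one interval of each type in $A$. Decision $A$ has score $\min_{z\in G_A}D_z(g)$. Instance $A$ has $f=\sum_{z\in G_A}\psi_z$ and $\omega=\sum_{h\in A}\chi_h$. On it, $A$ scores $1$ and all others score $0$.

Revealing the points of $G_A$ fixes the score of $A$. Any other $A'$ contains a type outside $A$, so by (5) its score is at most $2L/(2^s-1)\le1$. Here $M=\binom{|I|}{\lfloor|I|/2\rfloor}\ge e^{cH/\log L}$. $\square$

Together, Theorems 1 and 2 bound the best overhead that can be guaranteed over all problems and moduli, for large $H$. The second row below uses $q=\lceil C_0^2H/L^2\rceil$.

| Margin | Achieved by SE | Necessary, up to a constant factor |
|---|---|---|
| $L=C_0\sqrt H$ | $33H^2$ | $H^2/\log^2H$ |
| $C_0\le L\le c\sqrt H$ | $H\,e^{O(H\log L/L^2)}$ | $H^{-1}\max\{e^{cH/L^2},H^{c\sqrt H/L}\}$ |

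Hence **an overhead polynomial in $H$ is possible with a margin of order $\sqrt H$, and with no margin of smaller order.** With a constant margin, the overhead is at least a positive power of $1/\varepsilon$ on the instances above. Part (c) shows that Theorem 1 does not extend to two-player payoffs.

### 4.4 Comparison with earlier work

For Dirac measures, SOO and SequOOL need only a one-sided local assumption and lose fewer logarithmic factors than SE. We do not improve on them in that case. Theorem 1 instead covers every family of measures, and compares the cost on each $f$ with a lower bound for that same $f$. Problem-dependent lower bounds were the first research direction proposed in [Mun11].

The bounds of [BCG21, Zha26] concern maximization with a known Lipschitz bound. Optimistic planning [BM12] handles the measures induced by policies, but uses a known rate of decay across depths. To our knowledge, neither the general adaptation result nor the threshold $\sqrt H$ was known. Like SOO, SE does not output a certificate, since it has no smoothness bound on which to base one.

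## 5 Two variants

### 5.1 When only a solver is available

SE solves design problems that may be intractable. Suppose now that we only have a solver returning a maximizer of $J_g$ for a given bounded measurable $g$, and that we can sample from each $\mu_a$.

> **Parameter:** $H$. **Initialization:** $P$ is a single evaluated point.
>
> **Repeat:**
>
> 1. Let $\hat f$ be the nearest-neighbour interpolant of $f$ on $P$. Recommend a maximizer of $J_{\hat f}$.
> 2. For each $h\in\{1,\dots,H\}$, let $U_h=\{x:\rho(x,P)>2^{-h}\}$.
> 3. For each $h$ and each $\beta\in\{2^i:-H\le i\le2H+3\}$, find a maximizer $a$ of $J_{\hat f+\beta\mathbf 1_{U_h}}$. If $\mu_a(U_h)>0$, draw one point from $\mu_a$ conditioned on $U_h$.
> 4. Evaluate $f$ at the drawn points and add them to $P$.

Figure 2: Simultaneous optimism with a solver.

Sampling where the optimistic decision is uncertain resembles [MLG05], and the counting argument below resembles [Mey01]. Assumption 2 can be relaxed here, in the spirit of the weak Lipschitz condition of [BMSS11].

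**Assumption 3** (Local smoothness). *The function $f$ is bounded and measurable. There are a nondecreasing $\omega:[0,\infty)\to[0,\infty)$, not necessarily concave, and a measurable $\phi\ge0$ such that $|f(x)-f(y)|\le\omega(\rho(x,y))+\phi(x)$ for all $x,y$, and $\mu_a(\phi)\le\Delta(a)/2$ for all $a$.*

**Theorem 3.** *Let Assumptions 1 and 3 hold, with $\max(2^{-H},\omega(2^{-H}))\le\varepsilon$ and $\omega(1)\le2^H$. Let $Q$ be a nonempty finite set such that*
$$256H\int\omega\big(4\rho(x,Q)\big)\,d\mu_a(x)\le\Delta(a)+\varepsilon\qquad\text{for all }a.\tag{7}$$
*Then, after an expected number of at most $1+14H^3|Q|$ evaluations, all recommendations have loss at most $12\varepsilon$.*

*Proof.* For each $h$ with $\omega(2^{1-h})>\varepsilon$, choose a value $\beta_h$ of the grid between $8H\omega(2^{1-h})$ and $16H\omega(2^{1-h})$. Let $b(a)=\max_h\beta_h\mu_a(U_h)$, over these $h$, and let $E(a)=\int\omega(\rho(x,P))\,d\mu_a$. Then
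$$E(a)\le\varepsilon+b(a)/8,\qquad|J_{\hat f}(a)-J_f(a)|\le E(a)+\Delta(a)/2.\tag{8}$$
If there is no such $h$, then $E\le\varepsilon$ and (9) below holds from the start.

Otherwise, among the calls $(h,\beta_h)$ of a round, consider the one with the largest optimal value. Its decision $a$ maximizes $J_{\hat f}+b$, and $b(a)=\beta_h\mu_a(U_h)$. Comparing $a$ with $a^*$ through (8) gives $\Delta(a)\le4\varepsilon+\frac94b(a)$.

Suppose that $b(a)>\varepsilon$, so that $\Delta(a)+\varepsilon\le8b(a)$. Where $\rho(x,Q)>2^{-h-1}$, the integrand of (7) is at least $\beta_h/(16H)$. This region therefore has $\mu_a$-measure at most $\mu_a(U_h)/2$. With probability at least $\frac12$, the drawn point is thus within $2^{-h-1}$ of some $y\in Q$. Since the point lies in $U_h$, the distance $\rho(y,P)$ exceeds $2^{-h-1}$ before the round and no longer does afterwards. This happens at most once for each pair $(y,h)$. The expected number of rounds with $b(a)>\varepsilon$ is therefore at most $2H|Q|$. Each costs at most $7H^2$ evaluations.

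Now suppose that $b(a)\le\varepsilon$. By (8), every decision $a'$ satisfies
$$J^*-\tfrac32\Delta(a')-\varepsilon+\tfrac78b(a')\le J_{\hat f}(a')+b(a')\le J_{\hat f}(a)+b(a)\le J^*+\tfrac{17}8\varepsilon.$$
It follows that
$$E(a')\le\Delta(a')/4+3\varepsilon/2\qquad\text{for all }a'.\tag{9}$$
This remains true as $P$ grows. From then on, each recommendation $\hat a$ satisfies
$$J^*-\tfrac32\varepsilon\le J_{\hat f}(a^*)\le J_{\hat f}(\hat a)\le J^*-\Delta(\hat a)/4+\tfrac32\varepsilon,$$
so $\Delta(\hat a)\le12\varepsilon$. $\square$

Say that $P$ *certifies the value* under $\omega'$ if $\sup_aJ_g(a)\le J^*+\varepsilon$ for every $g\in\mathcal F_{\omega'}$ equal to $f$ on $P$. This can take more points than certifying a decision.

Let $\omega$ be a modulus with $\omega(0+)=\omega(0)=0$, and let $f\in\mathcal F_\omega$. If $P$ certifies the value under $L\omega$, then testing $g=f+(L-1)\omega(\rho(\cdot,P))$ gives
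$$(L-1)\int\omega(\rho(x,P))\,d\mu_a\le\Delta(a)+\varepsilon.\tag{10}$$
So (7) holds with $Q=P$ when $L=1024H+1$. For Hölder functions on a cube, any margin above $1$ is enough.

**Corollary 2.** *Let $\mathcal X=[0,1]^D$, and let Assumptions 1 and 2 hold with $\omega(t)=ct^\alpha$. Let $\max(2^{-H},c2^{-\alpha H})\le\varepsilon\le1$, and let $P$ certify the value under $L\omega$ for some $L>1$. Then the algorithm of Figure 2 reaches loss $12\varepsilon$ after $O(H^{4+D/\alpha}|P|)$ evaluations in expectation. The constant depends only on $D$, $\alpha$ and $L$.*

*Proof.* Define $s$ by $s^\alpha=1024HL/(L-1)$. For each $y\in P$ and $0\le i\le H$, put in $Q$ a $2^{-i-1}/s$-net of the ball of radius $2^{-i}$ around $y$. Then $|Q|=O(Hs^D|P|)$ and $\rho(x,Q)\le\max(\rho(x,P),2^{-H})/s$. Together with (10), this gives (7). $\square$

### 5.2 When the evaluations are noisy

Suppose that each evaluation is perturbed by an independent standard Gaussian variable. Consider all randomized sequential procedures that, for every $g\in\mathcal F_\omega$, stop almost surely and return an $\varepsilon$-optimal decision with probability at least $0.9$. Let $T(\omega,\varepsilon)$ be the infimum of their expected numbers of evaluations on $f$.

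**Theorem 4.** *Let Assumptions 1 and 2 hold, with $|f|\le1$ and $\mathcal A$ finite. Let $L=2000H$, let (4) hold, and let $0<\xi\le\frac12$. An algorithm with parameters $n,H,\xi$ has $r_n\le\varepsilon$ with probability at least $1-\xi$ whenever*
$$n\ge CH^4\big(T(L\omega,\varepsilon)+1\big)\log(H|\mathcal A|/\xi),$$
*where $C$ is an absolute constant.*

The estimator follows the duality of [Don94] and the robust weighted averages of [CKJ21].

*Proof.* For a finite measure $\lambda$, define $W_\lambda^\omega$ like $W_P^\omega$, with the constraint $\lambda(g^2)\le1$ in place of $g=0$ on $P$. The algorithm runs $H$ elimination phases. Consider a phase with $\eta\ge\varepsilon$ and $a^*\in\mathcal B\subset\mathcal A_\eta$. Put $\eta'=4\eta/(L-1)$ and $T=T(L\omega,\varepsilon)$.

*The benchmark.* Take a procedure as above, for the class $\mathcal F_{L\omega}$, with expected cost at most $T+1$ on $f$. Let $\lambda^*$ be the expected counting measure of its queries under $f$. Let $g\in\mathcal F_{(L-1)\omega}$ satisfy $\lambda^*(g^2)\le\frac14$.

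The Kullback–Leibler divergence of the run on $f$ with respect to the run on $f\pm g$ is $\lambda^*(g^2)/2\le\frac18$. Their total variation distance is thus at most $\frac14$. Under $f$, the output is therefore $\varepsilon$-optimal for both $f+g$ and $f-g$ with probability at least $0.3$. As in Lemma 1, $(\mu_a-\mu_b)(g)\le4\eta$ for $a,b\in\mathcal B$. Rescaling $g$ gives $W_\lambda^\omega(\mathcal B)\le\eta'$ for $\lambda=4(L-1)^2\lambda^*$.

*The design.* Let $m$ be a small constant times $n/(H^2\log(H|\mathcal A|/\xi))$. For large $C$, we have $m\ge4L^2(T+1)$. For $0\le h\le H$, write $\varphi^h(t)=\min(2^ht,1)$. Let $c_h$ be the supremum of those $c\in[0,2^{H-h}\eta']$ for which some $\lambda$ of mass at most $m$ has $W_\lambda^{c\varphi^h}(\mathcal B)\le\eta'$. If there is no such $c$, the algorithm stops and returns an element of $\mathcal B$.

By (2), $\omega(2^{-h})\varphi^h\le\omega$, and by (2) and (4), $\omega(2^{-h})\le2^{H-h}\eta'$. So in the phase considered, $c_h\ge\omega(2^{-h})$. Also $c_{h-1}\le2c_h$, because $\varphi^h\le2\varphi^{h-1}$. Let $\lambda_h$ be a measure that works for $c_h/2$, and let $\lambda=\sum_h\lambda_h$. Its mass $|\lambda|$ is at most $(H+1)m$.

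Let $\mathcal G$ be the symmetric convex set of continuous $g$ with $|g(x)-g(y)|\le c_h\max(1,2^h\rho(x,y))$ for all $h,x,y$. This set is known to the algorithm and contains $f$. Take $g\in\mathcal G$ with $\lambda(g^2)\le1$, and let $g_h$ be given by Lemma 3 with $t=2^{-h}$ and $c=c_h$. Write
$$g=g_0+\sum_{h=1}^H(g_h-g_{h-1})+(g-g_H).$$
For $0\le h\le H$, the term of index $h$ lies in $\mathcal F_{6c_h\varphi^h}$ and has $L^2(\lambda)$-norm at most $2$. The last term is bounded by $\eta'$. Hence, for $\sigma=\mu_a-\mu_b$ with $a,b\in\mathcal B$,
$$\sigma(g)\le\big(12(H+1)+2\big)\eta'\le\eta/16.$$

*The estimator.* On the span of $\mathcal G$, we thus have $|\sigma(g)|\le\frac\eta{16}\max(\|g\|_{\mathcal G},\|g\|_{L^2(\lambda)})$, where $\|\cdot\|_{\mathcal G}$ is the gauge of $\mathcal G$. By the Hahn–Banach theorem, extend $\sigma$ from the diagonal of $\operatorname{span}\mathcal G\times L^2(\lambda)$ with the same bound. This gives a function $w$, independent of $f$, with $\|w\|_{L^2(\lambda)}\le\eta/16$ and $|\sigma(g)-\lambda(wg)|\le\eta/16$ on $\mathcal G$.

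If $\lambda=0$, no samples are needed. Otherwise draw $x$ from $\lambda/|\lambda|$ and observe the noisy value $y$. The variable $|\lambda|w(x)y$ has mean $\lambda(wf)$ and second moment at most $2|\lambda|(\eta/16)^2$. An average of $\lceil8|\lambda|\rceil$ copies is within $\eta/16$ of this mean with probability at least $\frac34$. The median of $O(\log(H|\mathcal A|/\xi))$ such averages fails with probability at most $\xi/(H|\mathcal A|)$.

Fix $b\in\mathcal B$. With probability at least $1-\xi/H$, the same samples estimate every $J_f(a)-J_f(b)$, $a\in\mathcal B$, within $\eta/8$. Lemma 2 then completes the phase. A union bound over the phases concludes as in Theorem 1. The total cost is $O(H^2m\log(H|\mathcal A|/\xi))$, which is at most $n$ by the choice of $m$. $\square$

## 6 Conclusions

Adaptation to unknown smoothness extends from maximization to all decision problems of the form (1), under Assumptions 1 and 2. Measured against the smallest certificate, it costs a factor of about $H^2$ in evaluations and a factor of order $\sqrt H$ in the smoothness bound. Both costs are necessary in general, and the second becomes a constant for Hölder moduli.

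Three questions remain open: (i) whether a solver-based algorithm can match Theorem 1, (ii) whether the factor $\log L$ between the two exponents in the table of Section 4.3 can be removed, and (iii) what the optimal margin and overhead are under noise.

## References

[Bar14] A. Barvinok. Thrifty approximations of convex bodies by polytopes. *International Mathematics Research Notices*, 2014.

[BCG21] F. Bachoc, T. Cesari, and S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. In *NeurIPS*, 2021.

[BDK08] I. Baran, E. Demaine, and D. Katz. Optimally adaptive integration of univariate Lipschitz functions. *Algorithmica*, 50, 2008.

[BGV19] P. Bartlett, V. Gabillon, and M. Valko. A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. In *ALT*, 2019.

[BK91] Yu. Brudnyi and N. Krugljak. *Interpolation Functors and Interpolation Spaces, Volume I*. North-Holland, 1991.

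[BM12] L. Buşoniu and R. Munos. Optimistic planning for Markov decision processes. In *AISTATS*, 2012.

[BMSS11] S. Bubeck, R. Munos, G. Stoltz, and Cs. Szepesvári. X-armed bandits. *Journal of Machine Learning Research*, 12, 2011.

[CKJ21] R. Camilleri, J. Katz-Samuels, and K. Jamieson. High-dimensional experimental design and kernel bandits. In *ICML*, 2021.

[Don94] D. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 22, 1994.

[EHK16] T. Erlebach, M. Hoffmann, and F. Kammer. Query-competitive algorithms for cheapest set problems under uncertainty. *Theoretical Computer Science*, 613, 2016.

[FJJR19] T. Fiez, L. Jain, K. Jamieson, and L. Ratliff. Sequential experimental design for transductive linear bandits. In *NeurIPS*, 2019.

[GHIM09] M. Goemans, N. Harvey, S. Iwata, and V. Mirrokni. Approximating submodular functions everywhere. In *SODA*, 2009.

[GVM15] J.-B. Grill, M. Valko, and R. Munos. Black-box optimization of noisy functions with unknown smoothness. In *NeurIPS*, 2015.

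[JPS93] D. Jones, C. Perttunen, and B. Stuckman. Lipschitzian optimization without the Lipschitz constant. *Journal of Optimization Theory and Applications*, 79, 1993.

[Mey01] A. Meyerson. Online facility location. In *FOCS*, 2001.

[MLG05] H. B. McMahan, M. Likhachev, and G. Gordon. Bounded real-time dynamic programming: RTDP with monotone upper bounds and performance guarantees. In *ICML*, 2005.

[MS23] N. Megow and J. Schlöter. Set selection under explorable stochastic uncertainty via covering techniques. arXiv:2211.01097, 2023.

[Mun11] R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. In *NeurIPS*, 2011.

[NW94] N. Nisan and A. Wigderson. Hardness vs randomness. *Journal of Computer and System Sciences*, 49, 1994.

[SLM14] M. Soare, A. Lazaric, and R. Munos. Best-arm identification in linear bandits. In *NeurIPS*, 2014.

[TWW88] J. Traub, G. Wasilkowski, and H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.

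[VCM13] M. Valko, A. Carpentier, and R. Munos. Stochastic simultaneous optimistic optimization. In *ICML*, 2013.

[Zha26] R. Zhao. The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986, 2026.
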